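# ZERO-WEIGHT ROWS FOR ERROR PROPAGATION IN GRAPH-COUPLED LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unrolled graph layers often evaluate their edge responses approximately. The main theorem for the LEGO layer bounds the resulting output error by a sum of radial residuals. Its original proof uses a monotone saddle operator in a block metric. We give a shorter proof in the Frobenius norm. We append zero-weight rows to the incidence matrix until it is a multiple of an isometry, which leaves the output unchanged. A single error field then controls the recurrence, and its norm grows by at most the current residual at each update. The argument transposes a construction of O'Connor and Vandenberghe and needs only a matrix square root, one inner-product identity, and the triangle inequality. It keeps the original constant and also covers the critical step size. A two-node example shows that the constant and the step-size range are sharp.

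## 1 INTRODUCTION

Many graph neural layers run a few iterations of an optimization method on a graph energy (Liu et al., 2021; Yang et al., 2021). LEGO (Anonymous, 2026) runs the primal-dual method of Chambolle and Pock (2011) on an energy with learned edge targets. For learned potentials, each update solves a scalar equation approximately on the edges. Theorem 1 of that paper bounds the effect of these approximations on the node output. We ask how little is needed to prove this bound.

The original proof writes a reindexed update as a proximal-point step in the metric of He and Yuan (2012). It accumulates errors in that metric and uses the inverse metric to recover the node error. We instead use the fact that a row of zero weight exerts no force on the nodes. Adding such rows reduces the theorem to the case $\tau\sigma K^\top K=I$, where it follows by subtracting the two recurrences.

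The idea of completing $K$ by a square root is due to O'Connor and Vandenberghe (2020), and averaging reflections is due to Lions and Mercier (1979). Appendix B describes these connections. This paper makes two contributions:

- We prove the full perturbation bound from the update formulas, with no conjugates, subdifferentials, block metric, or cited splitting theorem.
- We show that the bound holds for $\tau\sigma\|K\|^2\le1$, that it can fail at every larger value, and that its constant admits no uniform improvement.

## 2 METHODOLOGY

### 2.1 Layer Data and Radial Responses

We follow the notation of Anonymous (2026). The data are a matrix $K\in\mathbb R^{m\times n}$, an anchor $Z\in\mathbb R^{n\times d}$, targets $M\in\mathbb R^{m\times d}$, weights $w_e\ge0$, and scalars $\alpha,\tau,\sigma>0$. In LEGO, $K$ is an incidence matrix. We allow any real matrix, index its rows by $e$, and write $\|K\|$ for its operator norm. The variational reference is

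$$U_\star=\arg\min_U\ \frac1{2\alpha}\|U-Z\|_F^2+\sum_e w_e\,g\big(\|(KU-M)_e\|_2\big),\qquad g(s)=\int_0^s\psi. \tag{1}$$

The slope $\psi$ is continuous, nonnegative, and nondecreasing on $[0,\infty)$. This covers total variation (TV), where $\psi=1$. It also covers the learned potential (LP), where $\psi$ is a positive constant plus a positive combination of increasing sigmoids.

Put $\lambda_e=w_e/\sigma$, and write an input row as $rv$ with $r\ge0$ and $\|v\|_2=1$. Its *exact response* is $sv$, where

$$s=0\quad\text{if } r\le\lambda_e\psi(0),\qquad\qquad s+\lambda_e\psi(s)=r\quad\text{otherwise}. \tag{2}$$

The function $s+\lambda_e\psi(s)$ is continuous and strictly increasing, so the second case has one root in $(0,r]$. The response minimizes $\frac12\|x-rv\|_2^2+\lambda_eg(\|x\|_2)$, since the best direction is $v$ and Eq. 2 is the optimality condition for the radius. At zero weight, the response equals the input.

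The *implemented response* is $\hat sv$. It has $\hat s=s$ for TV, on the zero branch of Eq. 2, and at zero weight. The remaining calls are the *LP positive-root calls*. For these, LEGO obtains $\hat s$ from $Q$ Newton steps, started at $r$ and projected onto $[0,r]$. Our proof uses only $\hat s\ge0$.

### 2.2 Implemented and Exact Recurrences

Put $\chi=(1+\tau/\alpha)^{-1}\in(0,1)$. From $U^{-1}=U^0=Z$ and $Y^0=0$, the layer computes

$$\begin{aligned}
q^{t+1}&=Y^t/\sigma+K(2U^t-U^{t-1})-M,\\
Y^{t+1}&=\sigma\,(q^{t+1}-S^{t+1}),\\
U^{t+1}&=\chi\,(U^t-\tau K^\top Y^{t+1})+(1-\chi)Z.
\end{aligned}\tag{3}$$

The rows of $S^{t+1}$ are the implemented responses to the rows of $q^{t+1}$. A subscript $\mathrm{ex}$ marks the run of Eq. 3 with exact responses. In the LEGO paper, $U^T$ is written $\widehat P^{T,Q}_{\theta,W,M}(Z)$ and $U_\star$ is written $P_{\theta,W,M}(Z)$.

Along the implemented run, let $r_e^t=\|q_e^t\|_2$ and define the residuals

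$$\epsilon_e^t=\begin{cases}|\hat s_e^t+\lambda_e\psi(\hat s_e^t)-r_e^t|,&\text{LP positive-root call},\\0,&\text{otherwise},\end{cases}\qquad R_t=\Big(\sum_e(\epsilon_e^t)^2\Big)^{1/2}. \tag{4}$$

## 3 ERROR GEOMETRY IN THE PADDED LAYER

### 3.1 From Radial Residuals to Node Outputs

The following statement is Theorem 1 of Anonymous (2026), with equality now allowed in the step-size condition.

**Theorem 1** (Finite-unroll perturbation bound)**.** *If $\tau\sigma\|K\|^2\le1$, then every depth $T\ge0$ satisfies*

$$\|U^T-U^T_{\mathrm{ex}}\|_F\le\chi\sqrt{\tau\sigma}\sum_{t=1}^TR_t, \tag{5}$$

*and hence*

$$\|U^T-U_\star\|_F\le\|U^T_{\mathrm{ex}}-U_\star\|_F+\chi\sqrt{\tau\sigma}\sum_{t=1}^TR_t. \tag{6}$$

Appendices A.1 and A.2 contain the whole proof. After padding, one edge field $X^t$ determines both the node error and the error in the next edge input. Its norm increases by at most $R_t$ at update $t$. The constant $\chi\sqrt{\tau\sigma}$ is the norm of the matrix that maps $X^t$ to the node error.

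### 3.2 Sharpness on Two Nodes

A single edge shows what the theorem cannot give. For every Newton depth $Q$ and every $0<\lambda<1/2$, Appendix A.3 constructs an LP layer with $R_1>0$ and

$$\|U^1-U^1_{\mathrm{ex}}\|_F\ \ge\ \frac{\sqrt{\tau\sigma}\,\|K\|}{1+\lambda/4}\cdot\chi\sqrt{\tau\sigma}\,R_1. \tag{7}$$

If $\tau\sigma\|K\|^2>1$, this violates Eq. 5 for small $\lambda$. Letting $\lambda\downarrow0$ and $\tau\sigma\|K\|^2\uparrow1$ shows that no universal factor below one can be inserted in Eq. 5.

## 4 DISCUSSION AND CONCLUSION

The perturbation bound rests on two features of the layer. Zero-weight rows do not affect the nodes, and the retained and removed parts of a radius grow together. The first feature normalizes $K$, and the second controls the only nonlinear step. Appendix B compares this argument with earlier ones, and Appendix C states its scope.

## A THEORETICAL ANALYSIS

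We first compare the edge responses of the two runs and then prove Theorem 1. Throughout, $\Delta$ denotes the implemented value minus the exact one, as in $\Delta U^t=U^t-U^t_{\mathrm{ex}}$.

### A.1 Radial Reflection with Scalar Error

**Lemma 1** (Inexact radial reflection)**.** *For every $t\ge1$,*

$$\|2\Delta S^t-\Delta q^t\|_F\le\|\Delta q^t\|_F+2R_t. \tag{8}$$

*Proof.* Fix a row $e$, with inputs $rv$ and $r'v'$ in the implemented and exact runs. Let $s,s'$ be the exact radii for these inputs, and put $p=r-s$ and $p'=r'-s'$. By Eq. 2, all four numbers are nonnegative, and $s>s'$ implies $p=\lambda_e\psi(s)\ge\lambda_e\psi(s')\ge p'$. The same holds with the roles exchanged, so

$$\langle sv-s'v',\ pv-p'v'\rangle=(s-s')(p-p')+(sp'+s'p)\big(1-\langle v,v'\rangle\big)\ge0.$$

The difference of these two vectors is therefore no longer than their sum $\Delta q_e^t$:

$$\|2(sv-s'v')-\Delta q_e^t\|_2\le\|\Delta q_e^t\|_2. \tag{9}$$

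On an LP positive-root call, $\epsilon_e^t=|(\hat s-s)+\lambda_e(\psi(\hat s)-\psi(s))|\ge|\hat s-s|$ because $\psi$ is nondecreasing. On other calls, $\hat s=s$. Thus $\Delta S_e^t=\hat sv-s'v'$ lies within $\epsilon_e^t$ of $sv-s'v'$. Summing the squares of Eq. 9 over $e$ and applying the triangle inequality gives Eq. 8. □

### A.2 Proof of the Perturbation Bound

*Proof of Theorem 1.* The matrix $(\tau\sigma)^{-1}I-K^\top K$ is positive semidefinite. Append the rows of its symmetric square root to $K$, with zero weights and zero targets. On these rows the response equals the input, so the new rows of $Y^t$ vanish in both runs. The node iterates and the residuals $R_t$ are unchanged. We may therefore assume

$$\tau\sigma K^\top K=I.$$

Put $X^t=K\Delta U^{t-1}-\Delta Y^t/\sigma$, so that $X^0=0$. Subtracting the two runs of Eq. 3 gives, for $t\ge0$,

$$\Delta U^t=\chi\tau\sigma K^\top X^t, \tag{10}$$

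$$\Delta q^{t+1}=2K\Delta U^t-X^t=(2\chi\tau\sigma KK^\top-I)X^t, \tag{11}$$

$$X^{t+1}=K\Delta U^t-\Delta q^{t+1}+\Delta S^{t+1}=\tfrac12X^t+\tfrac12\big(2\Delta S^{t+1}-\Delta q^{t+1}\big). \tag{12}$$

Since $\tau\sigma KK^\top$ is an orthogonal projection, the symmetric matrix in Eq. 11 has eigenvalues in $\{2\chi-1,-1\}\subset[-1,1]$. Hence $\|\Delta q^{t+1}\|_F\le\|X^t\|_F$. Equation 12 and Lemma 1 now give

$$\|X^{t+1}\|_F\le\|X^t\|_F+R_{t+1}.$$

Thus $\|X^T\|_F\le\sum_{t=1}^TR_t$. Equation 10 and $\|K^\top\|=(\tau\sigma)^{-1/2}$ yield Eq. 5. Adding $\|U^T_{\mathrm{ex}}-U_\star\|_F$ yields Eq. 6. □

### A.3 Two-Node Lower Bound

Take $d=1$, $K=(1,-1)$, $Z=(1,0)^\top$, and $M=0$. Let the weight be $\sigma\lambda$ with $0<\lambda<1/2$, and let $\psi(x)=1+\mathrm{sigmoid}(x-2)$. Both runs have $q^1=1>\lambda\psi(0)$, so the first call has a positive root $s<1$.

The function $x+\lambda\psi(x)-1$ is increasing and strictly convex on $[0,1]$. Newton's method started at $1$ therefore stays in $(s,1]$, and $\hat s>s$ at every finite depth. Since $0\le\psi'\le1/4$,

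$$0<R_1\le(1+\lambda/4)(\hat s-s).$$

Equation 3 gives $\Delta U^1=\chi\tau\sigma K^\top(\hat s-s)$, which has norm $\chi\tau\sigma\|K\|(\hat s-s)$. Combining these relations proves Eq. 7.

## B RELATED WORK

### B.1 Proximal-Point Metrics

He and Yuan (2012) interpret the primal-dual method as a proximal-point iteration in a block metric. Lu and Yang (2023) use this view for a short proof of ergodic rates. The only earlier proof of Theorem 1 known to us, in Appendices A.4 and A.5 of Anonymous (2026), uses the same metric. Table 1 compares it with ours. The scalar estimate $|\hat s-s|\le\epsilon_e^t$ comes from that proof and is rederived in Lemma 1.

Table 1: Ingredients of the two proofs.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Edge update | Convex conjugate and Moreau decomposition | Update formula as written |
| Step-size condition | Positive definiteness of a block operator | One matrix square root |
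| Error variable | Staggered node-edge pair in the block metric | One field in the Frobenius norm |
| Stability | Two optimality inclusions and a monotone saddle operator | One inner product and two eigenvalues |
| First update | Separate estimate | Same as every other update |
| Node error | Inverse-metric identity and a proximal Lipschitz constant | Read from Eq. 10 |

The two arguments control the same quantity: $\sigma\|X^t\|_F^2$ is the squared block-metric length of $(\Delta U^{t-1},\Delta Y^t)$. Bredies et al. (2022) and Bauschke et al. (2023) study factorizations of such metrics. Our proof does not need to define the metric or establish any of its properties.

### B.2 Lifting to Douglas-Rachford Splitting

The closest earlier technique is that of O'Connor and Vandenberghe (2020), also presented by Moursi and Zinchenko (2018, Section 5) and extended by Condat et al. (2023). It appends columns to $K$ and fixes the new primal variables at zero with an indicator function. A formula for the proximal map of a composite function then identifies the primal-dual method with Douglas-Rachford splitting. One could derive Theorem 1 from this equivalence and the stability theory for that splitting (Lions and Mercier, 1979; Eckstein and Bertsekas, 1992).

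We use the transposed completion because it stays within the class of layers in Section 2. The new rows have zero weight, every response still acts on one row, and the node update is affine. The indicator function, the composite proximal formula, and the equivalence theorem are then unnecessary. Equation 12 is the Douglas-Rachford average obtained by direct subtraction. Equation 9 is the radial case of the classical nonexpansiveness of reflected proximal maps, which goes back to Moreau (1965).

### B.3 Inexact Primal-Dual Methods

Condat (2013) proves convergence under summable errors and treats the critical step size. Rasch and Chambolle (2020) obtain rates under several error models, and Prakhya and Wang (2026) use relative error criteria for semidefinite programs. These results concern progress toward a saddle point. Theorem 1 compares two trajectories at a fixed depth.

## C LIMITATIONS

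The bound is due to Anonymous (2026), and the completion and reflection ideas are classical. Our contribution is their reduction to the direct argument of Appendices A.1 and A.2, together with the sharpness example. Our claim of simplicity rests on the comparisons in Appendix B. Like the original theorem, ours assumes exact arithmetic and does not estimate the truncation term in Eq. 6. The example rules out a uniform improvement of the constant, but smaller constants may hold for particular graphs or step sizes.
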